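# ERROR BOUNDS AND A DIFFERENTIABLE MERIT FUNCTION FOR THE EXTENDED GENERAL VARIATIONAL INEQUALITIES WITH AN ARBITRARY TEST OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** M. Sun (see [14]) gave a global error bound for extended general variational inequalities with three operators $T,g,h$, assuming that the set $K$ is convex and the test operator $g$ is a Lipschitz homeomorphism. We keep the strong monotonicity and Lipschitz conditions on $T$ and take $h$ to be a bi-Lipschitz bijection, but we ask of $g$ only that its range meets $K$. The solution set may then be infinite and nonconvex. For closed sets $K$ that are $hg$-convex in Noor's sense, we prove a two-sided global error bound for this solution set in Hilbert space, for every positive parameter and with best possible constants. In finite dimensions, $hg$-convexity is also necessary for error bounds that are uniform under constant perturbations of $T$. When $K$ is convex and $T,h$ are differentiable, we construct a differentiable unconstrained merit function whose stationary points are exactly the solutions.

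**AMS Subject Classification:** 90C30, 90C33, 49J40

**Key Words:** extended general variational inequalities, merit functions, error bounds, $hg$-convex sets, D-gap function

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space and let $K\subseteq H$ be closed. For convex $K$, the classical variational inequality asks for $u\in K$ with

$$\langle Tu,v-u\rangle\ge0,\quad\forall\,v\in K.$$

Here the same set contains the unknown and supplies the test points. The extended general variational inequality (EGVI) of Noor [11] separates these two roles. Given $T,g,h:H\to H$, one seeks $u\in H$ with $h(u)\in K$ and

$$\langle Tu,g(v)-h(u)\rangle\ge0,\quad\forall\,v\in H: g(v)\in K.\tag{1}$$

Noor obtained (1) as an optimality condition on $hg$-convex sets, which need not be convex.

Merit functions turn such problems into minimization problems, and error bounds estimate the distance to the solutions from their values. For strongly monotone Lipschitz operators, the error bound by the natural residual is classical [5, Theorem 2.3.3], and its constants were sharpened in [7]. Problems with two operators were treated by Solodov [13], Noor [10] and Aussel, Gupta and Mehra [1], and a random version of EGVI in [4]. Differentiable merit functions were developed by Fukushima [6], Peng [12] and Yamashita, Taji and Fukushima [15]. Recently Li, Meng and Yang [8] proved error bounds and Kurdyka–Łojasiewicz inequalities for the D-gap function with nonsmooth and nonmonotone data. All such results known to us rest on a projection or proximal equation, which describes the problem when the test points fill the feasible set.

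The closest earlier result is Sun's main theorem [14, Theorem 4]. It compares $\|u-\bar u\|$, for a solution $\bar u$, with the norm of

$$r(u,\rho)=h(u)-P_K[g(u)-\rho Tu].$$

It assumes that $H$ is finite dimensional, $K$ is convex, $g$ is a Lipschitz homeomorphism and $\rho$ exceeds a threshold. Its proof starts from the problem of finding $u$ with $h(u)\in K$ and

$$\langle\rho Tu+h(u)-g(u),g(v)-h(u)\rangle\ge0,\quad\forall\,v\in H: g(v)\in K.\tag{2}$$

Problems (1) and (2) are identified in [14], but they differ. For $H=K=\mathbb R$, $T=h=I$ and $g(u)=u+1$, their solutions are $0$ and $1/\rho$. Sun's theorem must therefore be read as a statement about (2). Since (2) is problem (1) for the operator $\rho T+h-g$, our results cover both.

If $g$ is not onto, the problem changes in kind. Take $H=\mathbb R^2$, $h=I$, $g\equiv0$ and $Tu=u-(1,1)$. For $K=H$, the solutions of (1) fill the disc with diameter from $(0,0)$ to $(1,1)$. When $K$ is the union of the coordinate axes, they form two perpendicular segments. By contrast, $u-P_L[u-\rho Tu]$ has exactly one zero for each nonempty closed convex set $L$. So the usual residuals are not even merit functions here.

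We work under Sun's conditions on the pair $(T,h)$, with $h$ onto (which is automatic in finite dimensions) and $K\cap g(H)\ne\emptyset$. We prove the following.

- If $K$ is $hg$-convex, a new residual gives a two-sided global error bound for the whole solution set, for every $\rho>0$ and with best possible constants (Theorem 2). Sun's bound follows as a special case, with a smaller constant.
- In finite dimensions, $hg$-convexity is exactly the condition under which such bounds hold for all admissible $T$, uniformly under constant perturbations (Theorem 3).
- If $K$ is convex and $T,h$ are differentiable, EGVI is equivalent to a differentiable unconstrained problem with no stationary points other than the solutions (Theorem 4). The operator $g$ may be discontinuous.

Section 2 fixes the definitions and assumptions. Section 3 treats existence, then the error bound and its converse, and finally the optimization problem.

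## 2. Preliminaries

We first collect the notions and tools used below.

**Definition 1.** The operator $T$ is *strongly $h$-monotone* with constant $\alpha>0$, respectively *$h$-Lipschitz continuous* with constant $\beta>0$, if for all $u,v\in H$,

$$\langle Tu-Tv,h(u)-h(v)\rangle\ge\alpha\|h(u)-h(v)\|^2,\quad\text{respectively}\quad\|Tu-Tv\|\le\beta\|h(u)-h(v)\|.$$

**Definition 2.** (see [11]) The set $K$ is *$hg$-convex* if $h(u)+t(g(v)-h(u))\in K$ whenever $h(u),g(v)\in K$ and $0\le t\le1$.

**Definition 3.** A function $M:H\to[0,+\infty]$ is a *merit function* for EGVI if its zero set is the solution set $S$ of (1).

We write $P_L$ for the projection onto a nonempty closed convex set $L$, and put $\operatorname{dist}(\cdot,\emptyset)=+\infty$. The next facts are standard, see [3].

**Lemma 1.** *Let $L\subseteq H$ be nonempty, closed and convex.*

*(i) $w=P_L[z]$ if and only if $w\in L$ and $\langle w-z,y-w\rangle\ge0$ for all $y\in L$.*

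*(ii) The mappings $P_L$ and $2P_L-I$ are nonexpansive.*

*(iii) If $F:H\to H$ is strongly monotone and Lipschitz continuous, there is exactly one $x\in L$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in L$. Moreover, $F$ is onto.*

We refer to the following assumptions.

**(A1)** $K$ is closed and $K\cap g(H)\ne\emptyset$.

**(A2)** $h$ is onto, and $\sigma\|u-v\|\le\|h(u)-h(v)\|\le\delta\|u-v\|$ for all $u,v$, where $0<\sigma\le\delta$.

**(A3)** $T$ is strongly $h$-monotone with constant $\alpha$ and $h$-Lipschitz continuous with constant $\beta$.

**(A4)** $K$ is $hg$-convex.

**Remark 1.** In finite dimensions, the inequalities in (A2) make $h(H)$ closed, and also open by invariance of domain, so $h$ is onto. Convex sets are $hg$-convex. Hence the hypotheses of [14, Theorem 4] imply (A1)–(A4).

Under (A2) and (A3) we have $\alpha\le\beta$. For $\rho>0$ put

$$\lambda_\pm=\sqrt{1\pm2\rho\alpha+\rho^2\beta^2},\qquad c_1=\frac{2}{\delta(\lambda_++\lambda_-)},\qquad c_2=\frac{2}{\sigma(\lambda_+-\lambda_-)}=\frac{\lambda_++\lambda_-}{2\rho\alpha\sigma}.\tag{3}$$

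The use of sums and differences in the next lemma goes back to Minty [9].

**Lemma 2.** *Assume (A2) and (A3). Let $\xi=h(u)-h(v)$ and $\eta=\rho(Tu-Tv)$. Then*

$$\|\xi+\eta\|+\|\xi-\eta\|\le\frac2{c_1}\|u-v\|,\qquad\|\xi+\eta\|-\|\xi-\eta\|\ge\frac2{c_2}\|u-v\|.$$

*Proof.* We may assume $\xi\ne0$. Put $b=\|\xi\|^2+\|\eta\|^2$. Then $b\le(1+\rho^2\beta^2)\|\xi\|^2$ and $\langle\xi,\eta\rangle\ge\rho\alpha\|\xi\|^2$, so

$$(\|\xi+\eta\|+\|\xi-\eta\|)^2=2b+2\sqrt{b^2-4\langle\xi,\eta\rangle^2}\le(\lambda_++\lambda_-)^2\|\xi\|^2.$$

Also $\|\xi+\eta\|^2-\|\xi-\eta\|^2=4\langle\xi,\eta\rangle\ge(\lambda_+^2-\lambda_-^2)\|\xi\|^2$. Division gives $\|\xi+\eta\|-\|\xi-\eta\|\ge(\lambda_+-\lambda_-)\|\xi\|$. Now apply (A2). □

## 3. Main Results

We begin with the structure of the solution set. Put

$$C=\overline{\operatorname{conv}}\,(K\cap g(H)),\qquad L_x=\overline{\operatorname{conv}}\,(C\cup\{x\}).$$

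The inequality in (1) is affine and continuous in the test point. Hence

$$u\in S\iff h(u)\in K\ \text{ and }\ \langle Tu,y-h(u)\rangle\ge0\quad\forall\,y\in C.\tag{4}$$

Let $\mathcal L$ be the family of closed convex sets $L$ with $C\subseteq L\subseteq K$. Under (A1)–(A3), Lemma 1(iii) applied to $T\circ h^{-1}$ gives, for each $L\in\mathcal L$, a unique point $u_L$ with

$$h(u_L)\in L,\qquad\langle Tu_L,y-h(u_L)\rangle\ge0\quad\forall\,y\in L.\tag{5}$$

**Theorem 1.** *Assume (A1)–(A4). Then $C\in\mathcal L$, $L_x\in\mathcal L$ for every $x\in K$, and*

$$S=\{u_L:L\in\mathcal L\}\ne\emptyset.$$

*The solution is unique if and only if $\langle Tu_C,x-h(u_C)\rangle\ge0$ for all $x\in K$. In particular, it is unique if $g$ is onto.*

*Proof.* (a) *Existence.* Let $x\in K$ and $y_1,\dots,y_k\in K\cap g(H)$. Each point of $\operatorname{conv}\{x,y_1,\dots,y_k\}$ lies on a segment joining $y_k$ to a point of $\operatorname{conv}\{x,y_1,\dots,y_{k-1}\}$. Since $h$ is onto, (A4) and induction show that these hulls lie in $K$. As $K$ is closed, $C\subseteq L_x\subseteq K$.

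By (4) and (5), every $u_L$ belongs to $S$. Conversely, let $u\in S$ and $x=h(u)$. The inequality $\langle Tu,y-x\rangle\ge0$ holds for $y\in C\cup\{x\}$, and so for $y\in L_x$. Thus $u=u_{L_x}$.

(b) *Uniqueness.* If the stated condition holds, then $u_C$ satisfies (5) for every $L\in\mathcal L$, so $S=\{u_C\}$. If $S=\{u_C\}$, then $u_C=u_{L_x}$ for each $x\in K$, and we take $y=x$ in (5). If $g$ is onto, then $C=K$. □

Next we replace the projection equation by an inclusion. For $z,x,p,u\in H$ define

$$Q(z)=\{w\in K:\langle w-z,y-w\rangle\ge0\ \ \forall\,y\in C\},$$

$$R(x,p)=\operatorname{dist}(x,Q(x-p)),\qquad R_\rho(u)=R(h(u),\rho Tu).\tag{6}$$

The inequality defining $Q$ also defines the operator class $\mathfrak T$ of Bauschke and Combettes [2]. It says that $w$ lies in the closed ball with diameter $[z,y]$. Thus $Q(z)$ is closed, and it is convex when $K$ is.

**Lemma 3.** *Under (A1), $R_\rho$ is a merit function for every $\rho>0$. If (A2) and (A4) also hold, then*

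$$Q(z)=\{P_L[z]:L\in\mathcal L\},\qquad R(x,p)=\inf_{L\in\mathcal L}\|x-P_L[x-p]\|,\tag{7}$$

*and $R$ is Lipschitz continuous.*

*Proof.* By (4), $u\in S$ exactly when $h(u)$ belongs to the closed set $Q(h(u)-\rho Tu)$. By Lemma 1(i), $P_L[z]\in Q(z)$ for $L\in\mathcal L$. If $w\in Q(z)$, its defining inequality extends to $L_w\in\mathcal L$, so $w=P_{L_w}[z]$. Finally, the functions under the infimum have a common Lipschitz constant. □

For convex $K$ and surjective $g$ we have $Q(z)=\{P_K[z]\}$, so $R_\rho$ is the norm of the natural residual. We now come to the error bound. For a single set $L$, the proof is the classical estimate with exact constants. Theorem 1 and (7) carry it over to the whole solution set.

**Theorem 2.** *Assume (A1)–(A4). For every $\rho>0$,*

$$c_1R_\rho(u)\le\operatorname{dist}(u,S)\le c_2R_\rho(u),\quad\forall\,u\in H,\tag{8}$$

*with $c_1,c_2$ given by (3). For every choice of $\rho>0$, $0<\alpha\le\beta$ and $0<\sigma\le\delta$, neither constant can be improved over the class of problems satisfying (A1)–(A4).*

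*Proof.* For $L\in\mathcal L$ let $r_L(u)=h(u)-P_L[h(u)-\rho Tu]$. Then $r_L(u_L)=0$ by (5), and

$$2r_L(u)=(h(u)+\rho Tu)-(2P_L-I)[h(u)-\rho Tu].\tag{9}$$

Subtract (9) at $u_L$ from (9) at $u$. With $\xi=h(u)-h(u_L)$ and $\eta=\rho(Tu-Tu_L)$, Lemma 1(ii) gives

$$\|2r_L(u)-(\xi+\eta)\|\le\|\xi-\eta\|.$$

By the triangle inequality and Lemma 2,

$$c_1\|r_L(u)\|\le\|u-u_L\|\le c_2\|r_L(u)\|.$$

Take the infimum over $L\in\mathcal L$. Theorem 1 and (7) yield (8).

For sharpness, let $H=\mathbb R^2$ and let $J$ be the rotation through a right angle. For $\tau\in\{\sigma,\delta\}$ take

$$g=I,\qquad h=\tau I,\qquad T=\tau\big(\alpha I+\sqrt{\beta^2-\alpha^2}\,J\big).$$

If $K$ is a line through the origin, then $S=\{0\}$ and $2P_K-I$ is the reflection in $K$. Fix a unit vector $u$, so that $\|h(u)\pm\rho Tu\|=\tau\lambda_\pm$.

Choose $K$ so that the reflection sends $h(u)-\rho Tu$ to a nonnegative multiple of $h(u)+\rho Tu$. For $\tau=\sigma$, (9) gives $R_\rho(u)=1/c_2$. Choosing a nonpositive multiple and $\tau=\delta$ gives $R_\rho(u)=1/c_1$. □

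**Remark 2.** Suppose $h(u)\in K$ and put $L=L_{h(u)}$. Then $\operatorname{dist}(u,S)\le c_2\|r_L(u)\|$, and the right side vanishes exactly when $u\in S$. At feasible points, an upper bound therefore needs only one projection onto a convex set, even if $K$ is not convex.

**Corollary 1.** *Assume (A1)–(A4), and let $g$ be Lipschitz continuous with constant $\gamma$. Let $\rho>0$ satisfy $\rho>(\sigma\gamma-\sigma^2)/(\alpha\sigma^2)$. Then the solution set $S'$ of (2) is nonempty. With $R'(u)=\operatorname{dist}(h(u),Q(g(u)-\rho Tu))$, there are $c_1',c_2'>0$ such that*

$$c_1'R'(u)\le\operatorname{dist}(u,S')\le c_2'R'(u)\quad\forall\,u\in H,\qquad c_2'<\frac{2\sigma+\gamma+\rho\beta\sigma}{\rho\alpha\sigma^2+\sigma^2-\sigma\gamma}.$$

*Proof.* The operator $\rho T+h-g$ satisfies (A3) with $\alpha'=\rho\alpha+1-\gamma/\sigma>0$ and $\beta'=\rho\beta+1+\gamma/\sigma$. Apply Theorems 1 and 2 to it with parameter $1$, and use $\lambda_++\lambda_-\le2\sqrt{1+\beta'^2}<2(1+\beta')$ in (3). □

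For convex $K$ and surjective $g$, we have $R'(u)=\|r(u,\rho)\|$. The threshold in [14, Theorem 4] is $(\delta\gamma-\sigma^2)/(\alpha\sigma^2)$, and the upper constant there is $(2\delta+\gamma+\rho\beta\delta)/(\rho\alpha\sigma^2+\sigma^2-\delta\gamma)$. Since $\sigma\le\delta$, Corollary 1 contains that theorem.

We now show that (A4) cannot be weakened, even by choosing another continuous merit function. For $q\in H$, let $S_q$ be the solution set of (1) for the operator $u\mapsto Tu+q$.

**Theorem 3.** *Let $H$ be finite dimensional, and assume (A1) and (A2). The following are equivalent.*

*(a) $K$ is $hg$-convex.*

*(b) For every $T$ satisfying (A3) with some constants, and every $\rho>0$, there is $c>0$ such that*

$$\operatorname{dist}(u,S_q)\le c\,R(h(u),\rho(Tu+q)),\quad\forall\,u,q\in H.$$

*(c) For every such $T$ there is a continuous $M:H\times H\to[0,\infty)$ such that $M(u,q)=0$ for $u\in S_q$, and $\operatorname{dist}(u,S_q)\le M(u,q)$ for all $u,q$.*

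*Proof.* Adding $q$ does not change $\alpha$ or $\beta$. So (a) implies (b) and (c) by Theorem 2 and Lemma 3. Suppose (a) fails. We construct a solution that disappears under arbitrarily small perturbations.

There are $x_1\in K$, $y\in K\cap g(H)$ and $t_0\in(0,1)$ such that $z(t_0)\notin K$, where $z(t)=y+t(x_1-y)$. Fix $0<\omega<\operatorname{dist}(z(t_0),K)$. Let $t_1$ be the smallest $t>t_0$ with $\operatorname{dist}(z(t),K)=\omega$. Let $x\in K$ be a nearest point to $z(t_1)$, and put

$$\nu=z(t_1)-x,\qquad e=y-x,\qquad m=\langle\nu,e\rangle.$$

For $t_0\le t<t_1$ we have $\|z(t)-x\|>\omega=\|\nu\|$. Differentiating at $t_1$ gives $\langle\nu,x_1-y\rangle\le0$. Therefore

$$m=\|\nu\|^2-t_1\langle\nu,x_1-y\rangle\ge\omega^2>0.$$

No point of $K$ is closer to $z(t_1)$ than $x$, so

$$2\langle\nu,d\rangle\le\|d\|^2\quad\text{whenever }x+d\in K.\tag{10}$$

Let $\Pi$ be the orthogonal projection onto $e^\perp$, and define

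$$\kappa=1+\frac{\omega\|e\|}m,\qquad Bd=\frac{\langle\nu,d\rangle}m\,\nu+4\kappa^2\Pi d,\qquad Tu=B(h(u)-x).$$

The operator $B$ is symmetric and positive definite, and $Be=\nu$. Hence $T$ satisfies (A3). The point $\bar u=h^{-1}(x)$ lies in $S_0$, because $T\bar u=0$.

Let $0<\varepsilon\le1$, $u\in S_{-\varepsilon\nu}$ and $d=h(u)-x$. Testing with $y$ gives $\langle Bd-\varepsilon\nu,e-d\rangle\ge0$, that is,

$$\langle Bd,d\rangle+\varepsilon m\le(1+\varepsilon)\langle\nu,d\rangle.$$

Together with (10), this yields $0<\langle\nu,d\rangle\le\|d\|^2/2$ and $2\kappa\|\Pi d\|<\|d\|$. Write $d=\Pi d+\tau e$. Then $\tau m=\langle\nu,d\rangle-\langle\nu,\Pi d\rangle$, so

$$\|d\|\le\|\Pi d\|+|\tau|\|e\|\le\kappa\|\Pi d\|+\frac{\|e\|\|d\|^2}{2m}<\frac{\|d\|}2+\frac{\|e\|\|d\|^2}{2m}.$$

Thus $\|d\|>m/\|e\|$, and

$$\operatorname{dist}(\bar u,S_{-\varepsilon\nu})\ge\frac m{\delta\|e\|},\quad0<\varepsilon\le1.\tag{11}$$

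A function as in (c) would satisfy $M(\bar u,-\varepsilon\nu)\to M(\bar u,0)=0$ as $\varepsilon\downarrow0$, contradicting (11). So (c) fails.

For (b), choose $\rho>0$ with $I-\rho B$ invertible, and define $u_\varepsilon$ by $h(u_\varepsilon)=x-\rho\varepsilon(I-\rho B)^{-1}\nu$. Then $u_\varepsilon\to\bar u$ and $h(u_\varepsilon)-\rho(Tu_\varepsilon-\varepsilon\nu)=x$. Since $x\in Q(x)$,

$$R(h(u_\varepsilon),\rho(Tu_\varepsilon-\varepsilon\nu))\le\|h(u_\varepsilon)-x\|\to0.$$

By (11), (b) fails as well. □

The function $R_\rho^2$ need not be differentiable, even in the classical case. We next construct a differentiable substitute when $K$ is convex. For a nonempty closed convex set $L$ and $t>0$, Fukushima's regularized gap function [6] is

$$f_t^L(x,p)=\max_{y\in L}\Big\{\langle p,x-y\rangle-\frac t2\|x-y\|^2\Big\},$$

with maximizer $P_L[x-p/t]$. Peng's D-gap function [12] is $f_t^K-f_{1/t}^K$ for a fixed $t\in(0,1)$. We use the test set in the first term and the feasible set in the second, and maximize over $t$ with a weight:

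$$\psi(x,p)=\sup_{0<t\le1}\frac t{(1+t)^2}\Big(f_t^C(x,p)-f_{1/t}^K(x,p)\Big),\qquad\Psi_\rho(u)=\psi(h(u),\rho Tu).\tag{12}$$

Each value of $t$ requires two projections. The weight is chosen to make the supremum differentiable.

**Lemma 4.** *Assume (A1), and let $K$ be convex. Then the following hold on $H\times H$.*

*(i) $\frac18R^2\le\psi\le R^2$.*

*(ii) $\psi$ is Fréchet differentiable, and $\nabla\psi$ is Lipschitz continuous with an absolute constant.*

*(iii) $\langle\nabla_x\psi,\nabla_p\psi\rangle\ge0$ and $\|\nabla_x\psi+\nabla_p\psi\|^2\ge\frac12\psi$.*

The first inequality in (iii) is the counterpart of a known property of the D-gap function, see [15] and [5, Section 10.3].

*Proof.* (a) *A second formula for $\psi$.* Put $\Gamma(w,n)=\sup_{y\in C}\langle n,y-w\rangle$. This function is sublinear and lower semicontinuous in $n$. It is finite exactly when $n$ belongs to a convex cone $N$, which contains $0$ and does not depend on $w$. For $X=(x,p)$, $W=(w,n)\in K\times N$ and $t\in[0,1]$, set

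$$\xi=x-w,\qquad\eta=p+n,\qquad A=\tfrac12(\|\xi\|^2+\|\eta\|^2),$$

$$G=\Gamma(w,n)-\langle\xi,\eta\rangle=\Gamma(x,n)+\langle p,w-x\rangle,\qquad k_t(X,W)=\frac{A+tG}{(1+t)^2}.$$

The second expression for $G$ shows that it is convex in $W$.

Let $\varphi_t(X)=\inf_{W\in K\times N}(A+tG)$. For $t>0$ the variables separate. The minimum over $w$ of $\frac12\|x-w\|^2+t\langle p,w-x\rangle$ is $-tf_{1/t}^K(X)$. With $y=P_C[x-p/t]$, the remaining terms satisfy

$$\tfrac12\|p+n\|^2+t\Gamma(x,n)\ge\tfrac12\|p+n\|^2+t\langle n,y-x\rangle\ge tf_t^C(X).$$

At $n=t(x-y)-p$ both inequalities are equalities, the first by Lemma 1(i). Hence $\varphi_t=t(f_t^C-f_{1/t}^K)$ for $t>0$. As an infimum of affine functions of $t$, $\varphi_t$ satisfies $\varphi_t\ge(1-t)\varphi_0+t\varphi_1$. Including $t=0$ therefore does not change the supremum in (12), and

$$\psi(X)=\sup_{0\le t\le1}\ \inf_Wk_t(X,W)\le\inf_W\Theta(X,W),\qquad\Theta:=\max_{0\le t\le1}k_t.\tag{13}$$

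(b) *A saddle point.* For given $X,W$, put $s=0$ if $G\le2A$, and $s=1-2A/G$ otherwise. We have

$$\frac{\partial k_t}{\partial t}=\frac{G(1-t)-2A}{(1+t)^3}.$$

The numerator is at most $-2At$ in the first case and equals $G(s-t)$ in the second. Integration gives, in both cases,

$$k_t\le k_s-\frac A8(t-s)^2,\quad0\le t\le1.\tag{14}$$

So $s$ maximizes $k_t$. It is the only maximizer if $A>0$ or $G>0$.

Fix $X$, and extend $\Theta(X,\cdot)$ by $+\infty$ outside $K\times N$. It is the supremum over $0<t\le1$ of convex lower semicontinuous functions. It is proper, and it is coercive because $\Theta\ge A$. Hence it has a minimizer $W$. Let $s$ be the corresponding number. We claim that

$$k_s(X,W')\ge k_s(X,W),\quad\forall\,W'\in K\times N.\tag{15}$$

If $A=0$ and $G\le0$, then $s=0$ and this is clear. Otherwise, for $0<\varepsilon<1$, let $t_\varepsilon$ maximize $k_t(X,(1-\varepsilon)W+\varepsilon W')$. Minimality of $W$ and convexity give

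$$\Theta(X,W)\le(1-\varepsilon)k_{t_\varepsilon}(X,W)+\varepsilon k_{t_\varepsilon}(X,W').$$

Since $k_{t_\varepsilon}(X,W)\le\Theta(X,W)$, it follows that $k_{t_\varepsilon}(X,W')\ge\Theta(X,W)$, and that $k_{t_\varepsilon}(X,W)\to\Theta(X,W)$ as $\varepsilon\downarrow0$. Uniqueness of the maximizer forces $t_\varepsilon\to s$, which proves (15). By (13) and (15),

$$\psi(X)=\Theta(X,W)=k_s(X,W).\tag{16}$$

Below, $\xi,\eta,A,G$ and $\Gamma=\Gamma(w,n)$ refer to this minimizer.

(c) *Proof of (i).* Let $w'\in Q(x-p)$ and $n'=x-p-w'$. Then $\Gamma(w',n')\le0$ and $p+n'=x-w'$. Therefore $\Theta(X,(w',n'))=\|x-w'\|^2$, and (13) gives $\psi\le R^2$.

For the other bound, let $\bar w=P_{L_w}[x-p]$ and $r=x-\bar w$. Since $C\subseteq L_w\subseteq K$, we have $\bar w\in Q(x-p)$, so $\|r\|\ge R(X)$. From $\bar w\in L_w$ we get $\langle n,\bar w-w\rangle\le\max\{\Gamma,0\}$. Lemma 1(i) gives $\langle p-r,\bar w-w\rangle\le0$. Adding these, and using $\bar w-w=\xi-r$, we obtain

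$$\langle\eta-r,\xi-r\rangle\le\max\{\Gamma,0\}.$$

If $\Gamma\ge0$, this gives $G\ge\|r\|^2-\langle r,\xi+\eta\rangle\ge\|r\|^2-2\|r\|\sqrt A$. Hence

$$\psi(X)\ge k_{1/3}(X,W)\ge\frac9{16}\Big[\Big(\sqrt A-\frac{\|r\|}3\Big)^2+\frac29\|r\|^2\Big]\ge\frac18\|r\|^2.$$

If $\Gamma<0$, it gives $\|2r-(\xi+\eta)\|\le\|\xi-\eta\|$. Then $\|r\|\le\frac12(\|\xi+\eta\|+\|\xi-\eta\|)\le\sqrt{2A}$, and $\psi(X)\ge A\ge\frac12\|r\|^2$.

(d) *Proof of (ii).* The function $k_t(\cdot,W)$ is a convex quadratic whose Hessian has norm at most $1$. Its gradient at $X$ is

$$V_t=\frac{(\xi-t\eta,\ \eta-t\xi)}{(1+t)^2}.$$

On $[0,1]$, the derivatives of $(1+t)^{-2}$ and $t(1+t)^{-2}$ are bounded in absolute value by $2$ and $1$. So $\|V_t-V_s\|\le3\sqrt{2A}\,|t-s|$. For $E\in H\times H$, (14) and (16) give

$$\begin{aligned}k_t(X+E,W)&\le\psi(X)+\langle V_s,E\rangle-\frac A8(t-s)^2+3\sqrt{2A}\,|t-s|\|E\|+\frac12\|E\|^2\\&\le\psi(X)+\langle V_s,E\rangle+37\|E\|^2.\end{aligned}$$

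By (13), the last expression is an upper bound for $\psi(X+E)$.

For a lower bound, put $j=(1+s)^2k_s$. This function is strongly convex with modulus $1$ in its second argument, so (15) implies $j(X,W')\ge j(X,W)+\frac12\|W'-W\|^2$. It is convex in its first argument, and $\nabla_Xj$ is $2$-Lipschitz in the second. Thus, for all $W'\in K\times N$,

$$\begin{aligned}j(X+E,W')&\ge j(X,W)+\langle\nabla_Xj(X,W),E\rangle+\tfrac12\|W'-W\|^2-2\|W'-W\|\|E\|\\&\ge j(X,W)+\langle\nabla_Xj(X,W),E\rangle-2\|E\|^2.\end{aligned}$$

Divide by $(1+s)^2$, take the infimum over $W'$ and use (13). Together with the upper bound, this gives

$$|\psi(X+E)-\psi(X)-\langle V_s,E\rangle|\le37\|E\|^2.\tag{17}$$

Hence $\nabla\psi(X)=V_s$. Now apply (17) to the steps from $X$ to $Y$, from $Y$ to $Y+E$, and from $X$ to $Y+E$, where $\|E\|=\|Y-X\|$. We get $|\langle\nabla\psi(Y)-\nabla\psi(X),E\rangle|\le222\|E\|^2$. So $\nabla\psi$ is Lipschitz continuous with constant $222$.

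(e) *Proof of (iii).* Put $a=\xi-s\eta$ and $b=\eta-s\xi$, so that $\nabla\psi(X)=(a,b)/(1+s)^2$. Minimality in $w$ in (15) means that $\langle\xi-sp,w'-w\rangle\le0$ for all $w'\in K$. Since $\xi-sp=a+sn$ and $C\subseteq K$, we get $\Gamma(w,a+sn)\le0$.

Write $A+sG=(A-s\langle\xi,\eta\rangle)+s\Gamma(w,n)$. The first term has gradient $b$ with respect to $n$. By sublinearity, replacing $n$ by $n+\varepsilon(a+sn)$ with $\varepsilon>0$ does not increase $\Gamma$. So (15) gives $\langle b,a+sn\rangle\ge0$. Replacing $n$ by $(1\pm\varepsilon)n$ gives $\langle b,n\rangle+s\Gamma=0$. Therefore

$$\langle a,b\rangle\ge s^2\Gamma.\tag{18}$$

If $s=0$, then $\langle a,b\rangle\ge0$ and $\|a+b\|^2\ge2A=2\psi(X)$, as required.

Let $s>0$. Then $G>2A=(1-s)G$ and $\Gamma\ge G-A>0$, so again $\langle a,b\rangle\ge0$. Substitute $\langle a,b\rangle=(1+s^2)\langle\xi,\eta\rangle-2sA$ and $\Gamma=G+\langle\xi,\eta\rangle$ in (18). This gives

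$$\langle\xi,\eta\rangle\ge2sA+s^2G=sG.$$

Since $\langle\xi,\eta\rangle\le A=(1-s)G/2$, we have $s\le1/3$. Moreover, $\|\xi+\eta\|^2\ge(1+s)G$, and $\psi(X)=G/(2(1+s))$ by (16). Consequently

$$\|\nabla_x\psi+\nabla_p\psi\|^2=\frac{(1-s)^2}{(1+s)^4}\|\xi+\eta\|^2\ge2\Big(\frac{1-s}{1+s}\Big)^2\psi(X)\ge\frac12\psi(X).\qquad\square$$

**Theorem 4.** *Assume (A1)–(A3), let $K$ be convex, and let $\rho>0$.*

*(i) $\Psi_\rho$ is a merit function for EGVI, and*

$$c_1^2\,\Psi_\rho(u)\le\operatorname{dist}(u,S)^2\le8c_2^2\,\Psi_\rho(u),\quad\forall\,u\in H.$$

*(ii) Every local minimizer of $\Psi_\rho$ on $H$ solves EGVI.*

*(iii) If $T$ and $h$ are Fréchet differentiable at $u$, then so is $\Psi_\rho$, and*

$$\Psi_\rho(u)\le2c_2^2\|\nabla\Psi_\rho(u)\|^2,\qquad\operatorname{dist}(u,S)\le4c_2^2\|\nabla\Psi_\rho(u)\|.$$

*Proof.* Part (i) follows from Theorem 2 and Lemma 4(i). The differentiability in (iii) follows from Lemma 4(ii) and the chain rule. The other assertions are trivial for $u\in S$, so let $u\notin S$.

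Write $(a,b)=\nabla\psi(h(u),\rho Tu)$. By Lemma 4(iii),

$$\|a-b\|\le\|a+b\|,\qquad\|a+b\|^2\ge\tfrac12\Psi_\rho(u)>0.$$

The operator $h+\rho T=(I+\rho T\circ h^{-1})\circ h$ is onto by Lemma 1(iii). So for $t>0$ there is $u_t$ such that

$$\xi_t+\eta_t=-t(a+b),\quad\text{where }\ \xi_t=h(u_t)-h(u),\ \ \eta_t=\rho(Tu_t-Tu).$$

Clearly $u_t\ne u$, and $u_t\to u$ as $t\downarrow0$ by Lemma 2. The same lemma gives

$$\begin{aligned}\langle a,\xi_t\rangle+\langle b,\eta_t\rangle&=\tfrac12\langle a+b,\xi_t+\eta_t\rangle+\tfrac12\langle a-b,\xi_t-\eta_t\rangle\\&\le-\tfrac12\|a+b\|\big(\|\xi_t+\eta_t\|-\|\xi_t-\eta_t\|\big)\le-\frac{\|a+b\|}{c_2}\|u_t-u\|.\end{aligned}$$

Since $h$ and $T$ are Lipschitz continuous, (17) yields

$$\liminf_{t\downarrow0}\frac{\Psi_\rho(u)-\Psi_\rho(u_t)}{\|u_t-u\|}\ge\frac1{c_2}\sqrt{\frac{\Psi_\rho(u)}2}>0.$$

So $u$ is not a local minimizer, which proves (ii). If $\Psi_\rho$ is differentiable at $u$, the left side is at most $\|\nabla\Psi_\rho(u)\|$. This proves the first inequality in (iii), and the second then follows from (i). □

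**Remark 3.** Unlike the merit functions of [14], formula (12) contains a supremum over a parameter. This cannot be replaced by finitely many projections and operator evaluations. Take $H=K=\mathbb R^2$, $h=I$, $Tu=u+(0,1)$ and $g=P_C$, where $C$ is a nonempty closed convex set. Then $0\in S$ exactly when $C$ lies in the closed upper half-plane.

Suppose a deterministic procedure computes the value at $0$ of a merit function, for every such $C$, from finitely many evaluations of $P_C$. Run it on the epigraph $C_0$ of the exponential function. Let $z_i$ be its queries and $y_i=P_{C_0}[z_i]$. The set

$$C_1=\{y:\langle z_i-y_i,y-y_i\rangle\le0\ \text{ for all }i\}\supseteq C_0$$

gives the same answers, by Lemma 1(i). Each nonzero $z_i-y_i$ has positive first coordinate, so $(-t,-1)\in C_1$ for large $t$. Thus $0$ is a solution for $C_0$ and not for $C_1$, although the procedure returns the same value for both. This is a contradiction.

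By Theorem 4, under (A1)–(A3) and for convex $K$, the solutions of EGVI are exactly the solutions of the unconstrained problem

$$\min\ \Psi_\rho(u),\qquad u\in H,$$

for any fixed $\rho>0$. If $T$ and $h$ are continuously differentiable, then so is the objective, and its stationary points are exactly the solutions of EGVI.
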